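# Sharp Limits of the Weighted Bootstrap: Lower Bounds and Matching Constructions for Unpenalized Gaussian Synthetic Surrogate Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic surrogate functional regression (SSFR) calibrates $L$ features of a synthetic image against $n_O$ observed scans from $n$ subjects. Its simultaneous confidence corridors come from a two-stage bootstrap with exponential multipliers, whose validity was left open. We determine how large $L$ can be, and how much a different multiplier law can help. We treat the unpenalized estimator with Gaussian errors, known sampling weights, and polynomially many locations and replicates. The multipliers are i.i.d., nonnegative and nondegenerate, have bounded moments, and are shared by both stages and all coefficients. On $N$ locations, the corridors have asymptotically exact coverage if $L\log N=o(n)$. With inverse-probability weighting, no multiplier law extends this range to a larger sublinear one. With an unweighted second stage, an explicit three-point law gives exact coverage whenever $L/n_O$ stays bounded below $1/3$. This constant is sharp: from $1/3$ onward, no law gives exact coverage for both coefficients of a two-group design at every surrogate quality. If multipliers of variance $\tau$ are used and the corridors are rescaled, the sharp constant is $1/(2+\tau)$. Beyond it, we find the least excess variance of a law that never understates the variance.

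## 1. Introduction

When an expensive imaging modality is missing for many participants, a synthetic version can often be generated for everyone. Wang, Long, Yu, Gu and Wang (2026) proposed SSFR to use such images in image-on-scalar regression; McCaw et al. (2024) give a related method for scalar outcomes. The first stage regresses the synthetic images on the covariates. The second regresses the observed images on the covariates and the synthetic images. Simultaneous confidence corridors (SCCs) are obtained by refitting both stages with common $\mathrm{Exp}(1)$ multipliers.

Wang et al. leave the validity of this bootstrap open. The difficulty is that the number $L$ of surrogate features is the dimension of a spline space, and need not be small relative to the number of scans. This raises two questions. For which $L$ are the corridors exact, and how far can that range be extended by changing the multipliers?

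For a single least-squares regression, Mammen (1993) proved bootstrap consistency for contrasts when the dimension grows somewhat more slowly than the sample size. The closest work to ours is that of El Karoui and Purdom (2018). They computed the expected weighted-bootstrap variance when dimension and sample size are proportional, and corrected it by tuning the weight law. Clarté et al. (2024) extended the analysis to regularized estimators. Cattaneo, Jansson and Ma (2019) combined bias correction with a bootstrap for two-step estimators, and Liang and Ma (2026) resample from a learned generative model. None of these gives a lower bound over all multiplier laws, or covers the SSFR corridors.

Our main observation is that tuning, which requires one equation in a single regression, requires two in SSFR. A covariance inequality makes the two equations incompatible once $L/n_O$ reaches $1/3$.

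We make three contributions, all for the unpenalized Gaussian model of Section 2. First, we prove that the corridors are exact when $L\log N=o(n)$, and that under inverse-probability weighting no multiplier law gives a larger sublinear range. Second, for an unweighted second stage, we prove the one-third lower bound and construct multipliers that attain it. Third, we compute the smallest cost of conservative variance estimation beyond the threshold.

Section 2 describes the model and the procedures. Section 3 states the results, Section 4 gives the multipliers, and Section 5 works through an example. Section 6 discusses limitations. The assumptions and all proofs are in the Supplement.

## 2. The SSFR Model and Its Weighted Bootstrap

### 2.1. Joint Regression Model

Subject $i=1,\dots,n$ has covariates $X_i\in\mathbb R^{p+1}$ with $X_{i0}=1$, surrogate features $\widetilde Y_i\in\mathbb R^L$, and a target image $Y_i\in\mathbb R^N$ indexed by locations $z$. In co-kriging form, the joint Gaussian model is

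$$
\widetilde Y_i=\sum_{\ell=0}^pX_{i\ell}\beta_\ell+\varepsilon_i,\qquad
Y_i=\sum_{\ell=0}^pX_{i\ell}\alpha_\ell+U\varepsilon_i+\zeta_i, \tag{1}
$$

with independent $\varepsilon_i\sim\mathcal N(0,\Gamma)$ and $\zeta_i\sim\mathcal N(0,\Sigma_\zeta)$. Put $\Sigma_U=U\Gamma U^\top$.

The target is observed when $\delta_i=1$, which has conditional probability $\pi(X_i)$. We call the law of $(X,\delta)$ the *design*, and write

$$
\lambda=L/n,\qquad \kappa=L/(n\,E\delta).
$$

Thus $\kappa$ is asymptotically equal to $L/n_O$.

The lower bounds use two special cases.

- In the *white model*, $N=L\to\infty$, $\Gamma=I$, $U=\sqrt{R^2}\,I$ and $\Sigma_\zeta=(1-R^2)I$. The fixed number $R^2\in[0,1)$ is the surrogate explanatory measure at every location.
- In the *two-group design*, $p=1$ and $X_{i1}$ is binary. Group $g\in\{0,1\}$ has probability $p_g>0$ and observation probability $\pi_g\in(0,1)$.

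### 2.2. The Two-stage Estimator

Given subject weights $u_i\ge0$, Stage 1 regresses $\widetilde Y_i$ on $X_i$ with weights $u_i$, giving $\widehat\beta_\ell$. Stage 2 regresses $Y_i$ on $(X_i,\widetilde Y_i)$ with weights $\delta_iw(X_i)u_i$, giving $\widehat\nu_\ell$ and $\widehat U$. The estimate is $\widehat\nu_\ell+\widehat U\widehat\beta_\ell$, and we write $\widehat\alpha_\ell$ for its value at $u_i\equiv1$.

This is the estimator of Wang et al. with the penalties set to zero and integrals computed as voxel sums. To see the correspondence, let $\widetilde Y_i$ collect the inner products of the synthetic image with a spline basis, and let $Y_i$ be the spline projection of the target. The estimand is then the projected coefficient function. Inverse-probability weighting (IPW) is the choice $w=1/\pi$.

### 2.3. Weighted Bootstrap SCCs

**Algorithm 1** (SCCs with a general multiplier law).

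1. *Input:* a law $\mu$ on $[0,\infty)$ with mean one, a scale $\tau>0$, a number $B$ of replicates, and a level $P_0\in(0,1)$.
2. For $j=1,\dots,B$, draw $u_1^{(j)},\dots,u_n^{(j)}$ independently from $\mu$. Refit both stages to obtain $\widehat\alpha_\ell^{(j)}$ for all $\ell$.
3. Let $\widehat\sigma_\ell(z)$ be the standard deviation of the replicates. Let $\widehat q_\ell$ be the empirical $P_0$-quantile of $\max_z|\widehat\alpha_\ell^{(j)}(z)-\widehat\alpha_\ell(z)|/\widehat\sigma_\ell(z)$.
4. *Output:* the corridors $\widehat\alpha_\ell(z)\pm\tau^{-1/2}\widehat q_\ell\widehat\sigma_\ell(z)$.

Wang et al. use $\mu=\mathrm{Exp}(1)$ and $\tau=1$. Other values of $\tau$ give the usual rescaling for multipliers of variance $\tau$ (Præstgaard and Wellner, 1993), and so include Bernoulli subsampling. We call a corridor *exact* if its simultaneous coverage probability tends to $P_0$.

For the lower bounds, fix any two-group design with $\pi_0\ne\pi_1$ and any two distinct values of $R^2$. The *four test corridors* are those for $\alpha_0$ and $\alpha_1$ in the two resulting white models, all computed with the same $\mu$. This law may depend on $n$, $L$ and the true design.

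## 3. Theoretical Properties

Assumptions A1–A4 are stated in Supplement A.1. They require a fixed design with bounded covariates, observation probabilities bounded below, a known weight function, and Gaussian errors. Both $N$ and $B$ are polynomial in $n$. The multipliers have bounded moments, variance bounded below, and enough mass away from zero for the refits to exist. There is no restriction on the spatial correlation, and the surrogate means $\beta_\ell$ are arbitrary.

### 3.1. Coverage of the Corridors

Fix a coefficient $\ell$, with coordinate vector $e_\ell$. For $u\sim\mu$, put

$$
x=X^\top(EXX^\top)^{-1}e_\ell,\qquad \xi=Ex^2,\qquad \xi^*=\xi\operatorname{Var}(u)/\tau .
$$

Supplement A.3 defines two explicit numbers $V$ and $V^*$ that do not depend on the image covariances. The error $\sqrt n(\widehat\alpha_\ell-\alpha_\ell)$ and its rescaled bootstrap counterpart are approximately Gaussian, with respective covariances

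$$
\Sigma_0=\xi\Sigma_U+V\Sigma_\zeta,\qquad \Sigma^*=\xi^*\Sigma_U+V^*\Sigma_\zeta . \tag{2}
$$

**Theorem 3.1 (Limiting coverage).** *Assume A1–A4, and either $w\equiv1$ or $L=o(n)$.*

*(a) If $(|\xi^*-\xi|+|V^*-V|)\log N\to0$, the corridor for $\alpha_\ell$ is exact.*

*(b) In the white model, write $\Sigma_0=\sigma_0^2I$ and $\Sigma^*=\sigma_*^2I$. The half-width is $\{1+o_P(1)\}\sigma_*\sqrt{2\log N/n}$, uniformly in $z$. If*

$$
(1-\sigma_*^2/\sigma_0^2)\log N\to\theta\in[-\infty,\infty],
$$

*the coverage tends to $P_0^{\exp\theta}$.*

### 3.2. The Sharp Range under Inverse-Probability Weighting

**Theorem 3.2 (Validity and its limit).** *Assume A1–A4 and $L=o(n)$.*

*(a) If $\operatorname{Var}(u)=\tau$ and $L\log N=o(n)$, the corridors for all coefficients are exact. This includes $\mathrm{Exp}(1)$ multipliers with IPW.*

*(b) Let $w=1/\pi$. For any sequence of laws satisfying A3, the four test corridors can all be exact only if $L\log N=o(n)$.*

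*(c) Take the white model and the two-group design with $\pi_0=\pi_1=\pi$. Let $w=1/\pi$, $\mu=\mathrm{Exp}(1)$ and $\tau=1$. If $\kappa\log N\to t\in[0,\infty]$, each coverage tends to $P_0^{\exp\theta}$, where*

$$
\theta=\frac{2t(1-\pi)(1-R^2)}{1-(1-\pi)R^2}.
$$

The reason for (b) is that IPW gives the two groups different leverages. The third moment of $\mu$ can cancel the first-order variance error in either group, but not in both.

### 3.3. The One-Third Threshold

Now let $w\equiv1$. In model (1) this causes no bias and no loss of efficiency (Supplement A.2). It coincides with IPW when images are missing completely at random.

Let $\widetilde x$ be the linear function of $X$ satisfying $E(\delta\widetilde xX)=E\{(1-\delta)xX\}$, and put

$$
D_1=E\{(1-\delta)x^2\},\qquad D_2=E(\delta\widetilde x^2).
$$

The multiplier law enters through

$$
\chi=\frac{u}{\gamma+\kappa u},\qquad \chi_1=E(u\chi),\qquad \chi_2=E\chi^2, \tag{3}
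$$

where $\gamma>0$ is determined by $E\chi=1$. Write $m=1+\tau$.

**Proposition 3.3 (Two calibration equations).** *Assume A1–A4, $w\equiv1$ and $\operatorname{Var}(u)=\tau$. Then*

$$
V=\xi+\frac{D_1+D_2}{1-\kappa},\qquad V^*-V=\frac{D_1H_1+D_2H_2}{\tau}, \tag{4}
$$

*where*

$$
H_1=2(\chi_1-m)+\frac{m}{1-\kappa\chi_2}-\frac m{1-\kappa},\qquad
H_2=\frac{\chi_2}{1-\kappa\chi_2}-\frac m{1-\kappa}.
$$

The expression for $V$ is of the classical double-sampling type (Cochran, 1977, Chapter 12). For $\tau=1$, the equation $H_2=0$ is the calibration condition for a single regression that follows from El Karoui and Purdom (2018). The term $H_1$ arises from combining the two stages.

**Theorem 3.4 (Sharp threshold).** *Assume A1, A2 and A4, and let $w\equiv1$.*

*(a) If $\limsup\kappa<1/(2+\tau)$, the three-point law of Section 4 satisfies A3 and gives exact corridors for every coefficient, design and spatial covariance. It depends only on $\kappa$ and $\tau$.*

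*(b) If $\liminf\kappa\ge1/(2+\tau)$, no sequence of laws satisfying A3 makes the four test corridors exact. More strongly, their coverage probabilities $P_1,\dots,P_4$ satisfy*

$$
\min_{1\le k\le4}\min(P_k,1-P_k)\to0 .
$$

*(c) Fix $\kappa\in(0,1)$. Consider all laws with mean one, variance $\tau$, finite moments and $\mu(0,\infty)>\kappa$ for which (4) gives $V^*\ge V$ in every design. For each design and coefficient, the infimum over these laws is*

$$
\inf_\mu\,(V^*-V)=D_1\,\frac{(1+\tau)\,\kappa\,\{(2+\tau)\kappa-1\}_+}{(1-\kappa)(1+\tau\kappa)}. \tag{5}
$$

Without rescaling, the threshold is $1/3$, and the excess in (5) is $2D_1\kappa(3\kappa-1)_+/(1-\kappa^2)$. No fixed rescaling reaches $1/2$. By contrast, the estimator itself is root-$n$ consistent at each location for every limiting $\kappa<1$.

## 4. Three-Point Multipliers

**Algorithm 2** (Multipliers for $\kappa<1/(2+\tau)$).

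1. With $m=1+\tau$, compute
$$
\Delta=1-(2+\tau)\kappa,\quad \omega=\frac{m\tau}{2(1-\kappa)},\quad u_0=m-\kappa\omega,\quad \gamma=1-\kappa u_0,\quad J=\frac{2\gamma m}{\Delta}.
$$
2. Let $u_-<u_+$ be the roots of $\mathcal P(y)=y^2-(m+J)y+Ju_0-\gamma\omega$.
3. Set $\nu_+=(u_0-u_-)/(u_+-u_-)$ and $\nu_-=1-\nu_+$.
4. *Output:* the law with mass $\nu_\pm(\kappa+\gamma/u_\pm)$ at $u_\pm$ and the remaining mass at $0$.

**Table 1.** The three-point law for $\tau=1$.

| $\kappa$ | $u_-$ | $u_+$ | $\mu\{0\}$ | $\mu\{u_-\}$ | $\mu\{u_+\}$ |
|---|---|---|---|---|---|
| $\to0$ | 1.586 | 4.414 | 0.429 | 0.538 | 0.033 |
| 0.1 | 1.542 | 5.093 | 0.410 | 0.565 | 0.025 |
| 0.2 | 1.511 | 6.989 | 0.385 | 0.603 | 0.013 |
| 0.3 | 1.500 | 21.643 | 0.349 | 0.650 | 0.001 |

As $\kappa$ approaches the threshold, the upper atom escapes to infinity.

## 5. A Numerical Example

A narrower corridor need not indicate a more accurate estimator. Take the white model with $R^2=0.24$ and constant observation probability $\pi=4/9$. These match the explanatory measure and observed fraction in the ADNI analysis of Wang et al. Then $D_1=5\xi/9$ and $D_2=25\xi/36$.

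Use $w\equiv1$, $\mathrm{Exp}(1)$ multipliers and $\tau=1$. Let $\kappa\to1-G_0$, where $G_0=E(1+u)^{-1}\approx0.59635$. Integration by parts gives $E(1+u)^{-2}=1-G_0$. In the limit, therefore,

$$
\gamma=\kappa,\qquad \chi_1=G_0/\kappa\approx1.4774,\qquad \chi_2=(2-3G_0)/\kappa^2\approx1.2947 .
$$

Formula (4) gives $V\approx3.096\,\xi$ and $V^*\approx2.534\,\xi$. Hence $\sigma_0^2\approx2.593\,\xi$ and $\sigma_*^2\approx2.166\,\xi$.

The observed-data estimator has asymptotic variance $\xi/\pi=2.25\,\xi$, so the variance of SSFR is 15% larger. Nevertheless, by Theorem 3.1(b), the SSFR corridor is about 2% narrower than the exact observed-data corridor at every location, and its coverage tends to zero.

This example does not describe the ADNI fit, which is penalized. The screening formula of Wang et al. would also reject this many features. It shows that corridor width cannot replace such a check.

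## 6. Conclusion and Discussion

For unpenalized Gaussian SSFR, the exponential bootstrap is valid when $L\log N=o(n)$. Extending this range within Algorithm 1 requires more than new multipliers as long as IPW is retained. With an unweighted second stage, the range extends to one surrogate feature for every three scans, and no further without rescaling.

The lower bounds concern Algorithm 1. They do not cover analytic variance corrections, separate laws for different coefficients, or laws that vary across subjects. Theorem 3.2(b) concerns sublinear $L$ and does not exclude exactness under IPW at particular proportional dimensions. Theorem 3.4(a) relies on the homoscedastic Gaussian model.

We have not treated estimated propensities or generators trained on the analysis sample. The most useful extension would be to a nonnegligible ridge penalty, for which the corresponding threshold remains open.

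---

# Supplement: Theoretical Results and Technical Proofs

Throughout, $C$ and $c_0$ are positive constants that may change between occurrences.

## A.1. Technical Assumptions

The numbers $p$, $\tau$, $P_0$ and $\epsilon\in(0,1)$ are fixed. The following conditions hold for all large $n$.

**Assumption A1 (Design).** The pairs $(X_i,\delta_i)$ are i.i.d. with a fixed law. The vector $X$ is bounded, $EXX^\top$ is nonsingular, and $\pi(X)\ge\epsilon$. The fixed, known function $w$ takes values in $[\epsilon,1/\epsilon]$.

**Assumption A2 (Errors).** Model (1) holds. The errors are independent across subjects and of all $(X_i,\delta_i)$. The matrix $\Gamma$ is nonsingular, and $\Sigma_U+\Sigma_\zeta$ has positive diagonal. All parameters in (1) may depend on $n$.

**Assumption A3 (Multipliers).** The multipliers are i.i.d. and independent of the data. Their law $\mu=\mu_n$ on $[0,\infty)$ is deterministic, with mean one and variance at least $\epsilon$. Each moment $m_k=Eu^k$ is bounded in $n$, and $\mu[\epsilon,\infty)\ge\kappa+\epsilon$.

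**Assumption A4 (Growth).** We have $L\ge1$, $2\le N\le n^{1/\epsilon}$ and $n^\epsilon\le B\le n^{1/\epsilon}$.

We use five standard facts.

- **(F1)** For $k\ge L$, the singular values of a $k\times L$ standard Gaussian matrix lie within $\sqrt L+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** For a standard Gaussian vector $Z$ and $M\succeq0$, we have $|Z^\top MZ-\operatorname{tr}M|\le2\|M\|_F(\sqrt t+t)$ with probability at least $1-2e^{-t}$ (Laurent and Massart, 2000).
- **(F3)** If a centered Gaussian vector in $\mathbb R^N$, $N\ge2$, has variances at least $c_0$, its maximum absolute coordinate lies in any interval of length $t$ with probability at most $Ct\sqrt{\log N}$. This is Nazarov's inequality; see Chernozhukov, Chetverikov and Kato (2017).
- **(F4)** The centered Gaussian probability of a symmetric convex set is nonincreasing in the covariance, in the semidefinite order (Anderson, 1955).
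- **(F5)** For two jointly Gaussian vectors, the maximal correlation between square-integrable functions equals that between linear functions (Kolmogorov and Rozanov, 1960).

## A.2. A Linear Representation

Put $S_i=\Gamma^{-1/2}\varepsilon_i$, $d_i=(X_i^\top,S_i^\top)^\top$ and $v_i=\delta_iw(X_i)u_i$. Write $\mathbb E_n$ for the average over subjects, and define

$$
A=\mathbb E_n(vdd^\top),\qquad
b_i=u_iX_i^\top\{\mathbb E_n(uXX^\top)\}^{-1}e_\ell,\qquad
a_i=v_id_i^\top A^{-1}\mathbb E_n(bd).
$$

We have $\mathbb E_n(bX)=e_\ell$ and $\mathbb E_n(b\widetilde Y)=\widehat\beta_\ell$. The weighted estimate is therefore $\mathbb E_n(b\widehat Y)$, where $\widehat Y_i$ is the Stage-2 prediction for subject $i$.

These predictions do not change when $(X_i,\widetilde Y_i)$ is replaced by its invertible linear transform $d_i$. So the estimate equals $\mathbb E_n(aY)$. Since $\mathbb E_n(ad)=\mathbb E_n(bd)$, its error is

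$$
\mathbb E_n(b\,U\varepsilon)+\mathbb E_n(a\,\zeta). \tag{A.1}
$$

The $a_i$ are calibration weights in the sense of Deville and Särndal (1992). The vector $b$ is independent of $(\varepsilon,\zeta)$, and $a$ is independent of $\zeta$.

When $u\equiv1$, the choice $w\equiv1$ gives the shortest vector $a$ that is supported on the observed subjects and satisfies $\mathbb E_n(ad)=\mathbb E_n(bd)$. This justifies the efficiency statement in Section 3.3.

## A.3. Inner Products of the Calibration Weights

A *weight system* is either $u\equiv1$, numbered $0$, or the multipliers of one replicate, numbered $1,\dots,B$. For a generic subject, let $c>0$ solve $E\{cv/(1+cv)\}=\lambda$, and put

$$
\widetilde v=\frac v{1+cv},\qquad \widetilde u=\frac u{1+cv},\qquad
\eta=\{E(\widetilde vXX^\top)\}^{-1}E(\widetilde uxX),\qquad
\rho=\widetilde vX^\top\eta-\widetilde ux .
$$

Thus $E(\rho X)=0$. Primes denote a second system, possibly equal to the first. Define

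$$
\phi=\frac{c'E(\widetilde v\widetilde v')}{E\widetilde v},\qquad
Q=\xi E(uu')+E(\rho u'x)+E(\rho'ux)+\frac{E(\rho\rho')}{1-\phi}. \tag{A.2}
$$

These quantities are well defined and bounded. Indeed, A1 and A3 give $\Pr(v\ge\epsilon^2)\ge\lambda+\epsilon^2$. Hence $c$ exists and $\epsilon\lambda\le c\le\lambda/\epsilon^4$. Also $E(\widetilde v\mid X)\ge c_0$. By Markov's inequality, the event $\{\epsilon^2\le v\le C,\ v'\le C\}$ has probability at least $c_0$, so

$$
1-\phi=E\{\widetilde v/(1+c'v')\}/E\widetilde v\ge c_0 .
$$

Write $Q_{jj'}$ for (A.2) evaluated at systems $j$ and $j'$, and set

$$
V=Q_{00},\qquad V^*=\frac{Q_{11}-2Q_{01}+Q_{00}}\tau,\qquad V^\dagger=\frac{Q_{12}-2Q_{01}+Q_{00}}\tau. \tag{A.3}
$$

**Lemma A.1.** *Under A1–A4, there is an event $\mathcal E$ of probability tending to one on which all $B+1$ fits are unique. Uniformly over pairs of systems,*

$$
E\big[1_{\mathcal E}\{\mathbb E_n(aa')-Q\}^2\big]+E\big[1_{\mathcal E}\{\mathbb E_n(bb')-\xi E(uu')\}^2\big]\le Cn^{-c_0}.
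$$

*Proof.* We use leave-one-out identities as in El Karoui et al. (2013), and an elementary form of fluctuation averaging (compare Erdős, Knowles and Yau, 2013).

Write $Z=\mathcal O(s_n)$ if $\|Z\|_{L^k}\le C_ks_n$ for every $k$, uniformly in all indices. Write $Z\simeq Z'$ if $Z-Z'=\mathcal O(1)$ and $E|Z-Z'|\le Cn^{-c_0}$. By Cauchy–Schwarz, $\simeq$ is preserved under multiplication by $\mathcal O(1)$ variables. In particular, it implies $E(Z-Z')^2\le Cn^{-c_0}$.

Put

$$
G=(A+I/n)^{-1},\qquad y=G\,\mathbb E_n(uxd),\qquad r_i=v_id_i^\top y-u_ix_i .
$$

Superscripts $(i)$ and $(ih)$ mean that those subjects are omitted from every sum, keeping the divisor $n$.

*Step 1 (invertibility).* Omit at most two subjects, and let $\mathcal I$ index the remaining ones with $v_i\ge\epsilon^2$. By Hoeffding's inequality, outside an event of probability $Ce^{-c_0n}$,

$$
|\mathcal I|\ge L+c_0n,\qquad X_{\mathcal I}^\top X_{\mathcal I}\succeq c_0nI .
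$$

Apply (F1) to $S_{\mathcal I}$ and to its projection orthogonal to the columns of $X_{\mathcal I}$. Outside another such event, for all vectors $y_1,y_2$,

$$
\|X_{\mathcal I}y_1+S_{\mathcal I}y_2\|\ge\sqrt n\max\{c_0\|y_2\|,\ c_0\|y_1\|-3\|y_2\|\}.
$$

Thus $A\succeq c_0I$, with or without the omissions. Since $\|G\|\le n$ always, $G$, $G^{(i)}$ and $G^{(ih)}$ have norm $\mathcal O(1)$.

Given $(X,u)$, the vector $\mathbb E_n(uxS)$ is centered Gaussian with covariance $n^{-1}\mathbb E_n(u^2x^2)I_L$. Hence $y$, $y^{(i)}$ and $y^{(ih)}$ also have norm $\mathcal O(1)$.

*Step 2 (leaving one subject out).* Let $t_i=d_i^\top y^{(i)}$ and $c_i=n^{-1}d_i^\top G^{(i)}d_i$. The equation defining $y$ gives

$$
y=y^{(i)}-n^{-1}r_iG^{(i)}d_i,\qquad d_i^\top y=t_i-c_ir_i,\qquad r_i=\frac{v_it_i-u_ix_i}{1+c_iv_i}. \tag{A.4}
$$

If a vector is independent of $d_i$ and has norm $\mathcal O(s_n)$, its inner product with $d_i$ is $\mathcal O(s_n)$. Consequently $t_i,r_i=\mathcal O(1)$ and $\|y-y^{(i)}\|=\mathcal O(n^{-1/2})$. Applying the same bound to the sample without $i$ gives

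$$
t_i-d_i^\top y^{(ih)}=\mathcal O(n^{-1/2}),\qquad h\ne i. \tag{A.5}
$$

Let $\widehat c=n^{-1}\operatorname{tr}G$. By (F2), boundedness of $X_i$, and $|\operatorname{tr}G^{(i)}-\operatorname{tr}G|\le\|G^{(i)}\|$, we have $c_i=\widehat c+\mathcal O(n^{-1/2})$. Moreover,

$$
\sum_i\frac{c_iv_i}{1+c_iv_i}=\operatorname{tr}(GA)=L+p+1-\widehat c .
$$

So both $\mathbb E_n\{\widehat cv/(1+\widehat cv)\}$ and $\mathbb E_n\{cv/(1+cv)\}$ equal $\lambda+\mathcal O(n^{-1/2})$. Their difference is

$$
(\widehat c-c)\,\mathbb E_n\frac{v}{(1+\widehat cv)(1+cv)} .
$$

Outside an exponentially small event, $\widehat c\le C$ and a fixed fraction of the $v_i$ lie in $[\epsilon^2,C]$. The last average is then at least $c_0$. It follows that $c_i=c+\mathcal O(n^{-1/2})$, and hence

$$
r_i=\widetilde v_it_i-\widetilde u_ix_i+\mathcal O(n^{-1/2}). \tag{A.6}
$$

*Step 3 (averaging).* Let $Z_i=\Psi_i(t_i,t_i')$, where $\Psi_i$ is a polynomial of degree at most two. Its coefficients are $\mathcal O(1)$ functions of $(X_i,\delta_i,u_i,u_i')$, the same functions for every $i$. We claim that

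$$
\mathbb E_nZ\simeq E_\circ\Psi(d^\top y,d^\top y'), \tag{A.7}
$$

where $E_\circ$ averages over a fresh subject with $y$ and $y'$ held fixed.

Let $E_i$ integrate out subject $i$ and its multipliers. The operators $\Pi_i=I-E_i$ are commuting orthogonal projections on $L^2$. By (A.5), $\|\Pi_hZ_i\|_{L^2}\le Cn^{-1/2}$ for $h\ne i$. Thus

$$
|E(\Pi_iZ_i\cdot\Pi_hZ_h)|=|E(\Pi_i\Pi_hZ_i\cdot\Pi_i\Pi_hZ_h)|\le C/n .
$$

The average of $Z_i-E_iZ_i$ therefore has second moment $O(1/n)$. Finally, $E_iZ_i=E_\circ\Psi(d^\top y^{(i)},d^\top y'^{(i)})$, and replacing $y^{(i)},y'^{(i)}$ by $y,y'$ costs $\mathcal O(n^{-1/2})$. This proves (A.7).

*Step 4 (solving for the limits).* Split $y=(y_X,y_S)$. The normal equation is $\mathbb E_n(rd)=-y/n$. Its $X$-coordinates, together with (A.6) and (A.7), give $y_X\simeq\eta$.

For a fresh subject, $S$ is standard Gaussian and independent of the other variables. Using $E(\rho X)=0$, we obtain

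$$
\begin{aligned}
\mathbb E_n(rr')&\simeq E(\rho\rho')+E(\widetilde v\widetilde v')\,y_S^\top y_S',\\
\mathbb E_n(rt')&\simeq (E\widetilde v)\,y_S^\top y_S',\\
\mathbb E_n(ru'x)&\simeq E(\rho u'x).
\end{aligned}
$$

Multiplying the normal equation by $y'$ and using (A.4) gives $\mathbb E_n(rt')\simeq c'\,\mathbb E_n(rr')$. Eliminating $y_S^\top y_S'$ yields

$$
\mathbb E_n(rr')\simeq E(\rho\rho')/(1-\phi).
$$

Hence $\bar a_i=u_ix_i+r_i=v_id_i^\top y$ satisfies $\mathbb E_n(\bar a\bar a')\simeq Q$.

*Step 5 (returning to $a$ and $b$).* Let $\mathcal E$ be the event that, for every system,

$$
A\succeq c_0I,\quad \|\mathbb E_n(dd^\top)\|\le C,\quad \max_iu_i\le n^{0.05},\quad \|\mathbb E_n(uXX^\top)-EXX^\top\|\le n^{-0.49}.
$$

Step 1, (F1), Markov's inequality with high moments, and a union bound show that $\Pr(\mathcal E)\to1$.

On $\mathcal E$, we have $\max_i|b_i-u_ix_i|\le Cn^{-0.44}$ and $\|A^{-1}-G\|\le C/n$. These give $n^{-1/2}\|a-\bar a\|\le Cn^{-1/3}$. Since $\mathbb E_n(uu'x^2)=\xi E(uu')+\mathcal O(n^{-1/2})$, the lemma follows. ∎

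## A.4. Evaluation of the Limits

The next inequality is the source of the threshold.

**Lemma A.2.** *In (3), $\chi_1\ge\chi_2\ge1$. If $\chi_1=\chi_2$, then $\chi=u$ almost surely.*

*Proof.* Taking expectations in $u=\chi(\gamma+\kappa u)$ gives $1=\gamma+\kappa\chi_1$. Therefore $u-\chi=\kappa\chi(u-\chi_1)$. Under the probability law $d\nu=\chi\,d\mu$, the mean of $u$ is $\chi_1$, and

$$
\chi_1-\chi_2=E\{(u-\chi)\chi\}=\kappa\operatorname{Cov}_\nu(u,\chi).
$$

This is nonnegative because $\chi$ is strictly increasing in $u$. Equality forces $u=\chi_1$ whenever $u>0$, and then $u=\chi$. Finally, $\chi_2\ge(E\chi)^2=1$. ∎

**Proof of Proposition 3.3.** For $w\equiv1$, we have $c=\kappa/\gamma$ and $\widetilde v=\delta\gamma\chi$. The equation $E(\rho X)=0$ gives

$$
\rho=\delta\chi\widetilde x-(1-\delta)ux .
$$

Also $E(\delta\widetilde xx)=D_1$ and $\phi=\kappa E(\chi\chi')$. Substituting in (A.2), for any multiplier variance,

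$$
Q=\xi E(uu')+D_1E(\chi u'+\chi'u-2uu')+\frac{D_2E(\chi\chi')+D_1E(uu')}{1-\phi}. \tag{A.8}
$$

Thus $Q_{00}=Q_{01}=Q_{12}=\xi+(D_1+D_2)/(1-\kappa)$. If $\operatorname{Var}(u)=\tau$, then

$$
\tau(V^*-V)=Q_{11}-mV=D_1H_1+D_2H_2 .\qquad∎
$$

**Lemma A.3.** *Under the assumptions of Theorem 3.1, $V^\dagger\to0$, and $\xi^*,V,V^*$ are bounded away from zero and infinity. If $L=o(n)$, then $\tau V^*=V\operatorname{Var}(u)+O(\lambda)$.*

*Proof.* The claim for $\xi^*$ follows from A3. For $w\equiv1$, (A.8) gives $V^\dagger=0$, $V\ge\xi$, and

$$
Q_{11}=E(\delta x^2)\,m_2+2D_1\chi_1+\frac{(D_2+\kappa D_1m_2)\chi_2}{1-\kappa\chi_2}.
$$

Replacing $m_2,\chi_1,\chi_2$ by $1$ gives $V$. By Lemma A.2, $\tau V^*\ge E(\delta x^2)\operatorname{Var}(u)\ge c_0$.

For $L=o(n)$, both $c$ and $\phi$ are $O(\lambda)$. Put $\eta_0=\{E(\delta wXX^\top)\}^{-1}e_\ell$. Then $\rho=u(\delta wX^\top\eta_0-x)+O(\lambda)$ in $L^2$, so

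$$
Q=E(uu')\,E(\delta wX^\top\eta_0)^2+O(\lambda).
$$

The second factor is a positive constant, and the claims follow from (A.3). ∎

## A.5. Proof of Theorem 3.1

Rescale each location so that $\Sigma_U+\Sigma_\zeta$ has unit diagonal. Put

$$
T_0=\sqrt n(\widehat\alpha_\ell-\alpha_\ell),\qquad T_j=\sqrt{n/\tau}\,(\widehat\alpha_\ell^{(j)}-\widehat\alpha_\ell),
$$

$$
s^2(z)=\xi^*\Sigma_U(z,z)+(V^*-V^\dagger)\Sigma_\zeta(z,z).
$$

By Lemma A.3, $s(z)$ is bounded away from zero and infinity. Write $\|T\|_s=\max_z|T(z)|/s(z)$.

Let $M_a$ and $M_b$ be the $n\times B$ matrices with columns $(a^{(j)}-a^{(0)})/\sqrt{n\tau}$ and $(b^{(j)}-b^{(0)})/\sqrt{n\tau}$. By Lemma A.1,

$$
M_a^\top M_a=(V^*-V^\dagger)I+V^\dagger\mathbf 1\mathbf 1^\top+E_a,\qquad M_b^\top M_b=\xi^*I+E_b, \tag{A.9}
$$

where every entry of $1_{\mathcal E}E_a$ and $1_{\mathcal E}E_b$ has second moment at most $Cn^{-c_0}$.

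*Step 1 (standard errors).* Let $K=I-\mathbf 1\mathbf 1^\top/B$, $C_a=M_aKM_a^\top/B$ and $C_b=M_bKM_b^\top/B$. By (A.9) and $B\ge n^\epsilon$,

$$
|\operatorname{tr}C_a-(V^*-V^\dagger)|+|\operatorname{tr}C_b-\xi^*|+\|C_a\|_F+\|C_b\|_F=O_P(n^{-c_0}).
$$

Let $\mathbf e$ and $\boldsymbol\zeta$ collect $(U\varepsilon_i)(z)$ and $\zeta_i(z)$ over subjects. By (A.1), the empirical variance of $T_1(z),\dots,T_B(z)$ is

$$
\widehat s^2(z)=\mathbf e^\top C_b\mathbf e+\boldsymbol\zeta^\top C_a\boldsymbol\zeta+2B^{-1}\boldsymbol\zeta^\top M_aKM_b^\top\mathbf e .
$$

Apply (F2) conditionally to the first two terms. Given everything except $\zeta$, the third is centered Gaussian with variance at most $4\|C_a\|\,\mathbf e^\top C_b\mathbf e$. A union bound over locations gives

$$
\max_z|\widehat s(z)/s(z)-1|=O_P(n^{-c_0}).
$$

The half-width is therefore $\{1+O_P(n^{-c_0})\}\widetilde q\,s(z)/\sqrt n$, uniformly in $z$. Here $\widetilde q$ is the empirical $P_0$-quantile of $\|T_1\|_s,\dots,\|T_B\|_s$.

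*Step 2 (Gaussian coupling).* Let $\widehat\Lambda_a$ and $\widehat\Lambda_b$ be the leading $2\times2$ blocks in (A.9). Condition first on $(X,\delta,u)$, and then also on $\varepsilon$. On an event of probability tending to one, (A.1) can then be written as

$$
(T_1,T_2)=W_U\widehat\Lambda_b^{1/2}+W_\zeta\widehat\Lambda_a^{1/2}.
$$

Here $W_U$ and $W_\zeta$ are independent $N\times2$ matrices with i.i.d. columns $\mathcal N(0,\Sigma_U)$ and $\mathcal N(0,\Sigma_\zeta)$, respectively. We enlarge the probability space if a block is singular.

Replacing the blocks by their deterministic parts changes the entries by $O_P(n^{-c_0}\sqrt{\log N})$, uniformly. So $(T_1,T_2)$ is uniformly within $O_P(n^{-c_0})$ of a Gaussian pair $(Z_1,Z_2)$ with marginal covariance $\Sigma^*$ and cross-covariance $V^\dagger\Sigma_\zeta$. In the same way, $T_0$ is close to some $Z_0\sim\mathcal N(0,\Sigma_0)$.

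By (F3) and A4, such perturbations change the distribution functions of the maxima, including their joint distribution function, by $o(1)$.

*Step 3 (the quantile).* We use a two-replicate argument, as in Diaconis and Freedman (1984). Let $F$ be the distribution function of $\|Z_1\|_s$. Linear functions of $Z_1$ and $Z_2$ have correlation at most $|V^\dagger|/V^*\to0$. By (F5) and exchangeability of the replicates, for every deterministic sequence $q_n$,

$$
E\Big[B^{-1}\sum_{j=1}^B1\{\|T_j\|_s\le q_n\}-F(q_n)\Big]^2\to0 .
$$

Fix a small $h>0$ and choose $q_\pm$ with $F(q_\pm)=P_0\pm h$. Then $q_-\le\widetilde q\le q_+$ with probability tending to one, and $q_+=O(\sqrt{\log N})$. By Steps 1 and 2 and (F3),

$$
\Pr(\|Z_0\|_s\le q_-)-o(1)\le\text{coverage}\le\Pr(\|Z_0\|_s\le q_+)+o(1). \tag{A.10}
$$

*Step 4 (conclusion).* In (a), we have $(1-h_n)^2\Sigma^*\preceq\Sigma_0\preceq(1+h_n)^2\Sigma^*$ with $h_n\log N\to0$. By (F4) and (F3), the probabilities in (A.10) equal $P_0\pm h+o(1)$. Let $h\to0$.

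In (b), $s$ is constant. Write $q_\pm s=\sigma_*z_\pm$, so that $\{2\Phi(z_\pm)-1\}^N=P_0\pm h$ and $z_\pm^2\sim2\log N$. This gives the half-width. By Mills' ratio,

$$
\frac{1-\Phi(\sigma_*z_\pm/\sigma_0)}{1-\Phi(z_\pm)}\sim\frac{\sigma_0}{\sigma_*}\exp\Big\{\Big(1-\frac{\sigma_*^2}{\sigma_0^2}\Big)\frac{z_\pm^2}2\Big\}\to e^\theta .
$$

The probabilities in (A.10) therefore tend to $(P_0\pm h)^{\exp\theta}$. Let $h\to0$. ∎

## A.6. Proof of Theorem 3.2

Part (a) follows from Lemma A.3 and Theorem 3.1(a).

For the other parts, consider the two-group design. Every function of the group is linear in $X$. Put $x_g=1\{X_1=g\}/p_g$, where $X_1$ is the binary covariate. The two coefficients correspond to $x=x_0$ and $x=x_1-x_0$.

For $x=x_g$, the equation $E(\rho X)=0$ gives

$$
\rho=x_g\Big\{\delta\,\frac{1-\pi_g}{\pi_g}\,\chi^{[g]}-(1-\delta)u\Big\},\qquad
\chi^{[g]}=\frac{u/(1+cw_gu)}{E\{u/(1+cw_gu)\}},
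$$

where $w_g$ is the weight in group $g$. Hence (A.8) holds for $x_g$, with $\phi$ from (A.2), $\chi=\chi^{[g]}$, and

$$
\xi=\frac1{p_g},\qquad D_1=\frac{1-\pi_g}{p_g},\qquad D_2=\frac{(1-\pi_g)^2}{p_g\pi_g}. \tag{A.11}
$$

Write $V_g$ and $V_g^*$ for the resulting values of (A.3). The map $x\mapsto\rho$ is linear, and the two groups are disjoint. So the intercept has variances $V_0,V_0^*$, and the slope has variances $V_0+V_1$ and $V_0^*+V_1^*$.

Now let $w_g=1/\pi_g$, $\bar w=p_0w_0+p_1w_1$ and $\Lambda=m_3-m_2^2$. Since $Ev=1$, the following expansions hold with errors $O(\lambda^2)$, in $L^2$ for the last one:

$$
c=\lambda,\qquad \phi=\lambda\bar wE(uu'),\qquad \chi^{[g]}=u-\lambda w_g(u^2-m_2u).
$$

In particular, $E(u\chi^{[g]})=m_2-\lambda w_g\Lambda$ and $E(\chi^{[g]})^2=m_2-2\lambda w_g\Lambda$ to the same accuracy. Substitution in (A.8) gives, again up to $O(\lambda^2)$,

$$
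p_gQ_{00}=p_gQ_{01}=w_g+\lambda(w_g-1)\bar w,
$$

$$
p_gQ_{11}=m_2w_g+\lambda(w_g-1)(\bar wm_2^2-2w_g\Lambda).
$$

With $\tau_n=\operatorname{Var}(u)$, it follows that

$$
p_g(\tau V_g^*-\tau_nV_g)=\lambda(w_g-1)(\bar wm_2\tau_n-2w_g\Lambda)+O(\lambda^2). \tag{A.12}
$$

Suppose that the four test corridors are exact. Applying Theorem 3.1(b) along subsequences shows that

$$
\{R^2(\xi^*-\xi)+(1-R^2)(V^*-V)\}\log N\to0
$$

for both coefficients and both values of $R^2$. Hence $(\tau_n-\tau)\log N\to0$, and $(V_g^*-V_g)\log N\to0$ for $g=0,1$.

Divide (A.12) by $w_g(w_g-1)$ and subtract the two equations. This eliminates $\Lambda$ and leaves

$$
\lambda\log N\,\{\bar wm_2\tau_n(\pi_0-\pi_1)+O(\lambda)\}\to0 .
$$

The expression in braces is bounded away from zero, which proves (b).

For (c), we have $m_2=\Lambda=2$ and $w_g=\bar w=1/\pi$. Then $p_gV_g\to1/\pi$, and (A.12) gives

$$
p_g(V_g^*-V_g)=-2\kappa(1-\pi)/\pi+O(\kappa^2).
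$$

Apply Theorem 3.1(b). ∎

## A.7. Proof of Theorem 3.4

**Part (a).** By Proposition 3.3, $H_1=H_2=0$ is equivalent to

$$
\chi_2=\frac m{1+\tau\kappa},\qquad \chi_1=m-\frac{m\tau\kappa}{2(1-\kappa)}=u_0. \tag{A.13}
$$

We check that Algorithm 2 defines a probability law with mean one, second moment $m$, and these two values. We repeatedly use $\gamma+\kappa u_0=1$ and $u_0+\kappa\omega=m$.

*The atoms.* We have $\gamma\ge1-\kappa m>0$ and $u_0=m(1+\Delta)/\{2(1-\kappa)\}>0$. Furthermore,

$$
\mathcal P(u_0)=-\omega<0,\qquad
\mathcal P(0)=\frac{\gamma m\{2m(1+\Delta)-\tau\Delta\}}{2(1-\kappa)\Delta}>0 .
$$

Thus $0<u_-<u_0<u_+$. The law $\nu$ with masses $\nu_\pm$ at $u_\pm$ has mean $u_0$ and variance $-\mathcal P(u_0)=\omega$. For $y\le0$,

$$
E_\nu\frac1{u-y}=\frac{u_++u_--u_0-y}{\mathcal P(y)}=\frac{J+\kappa\omega-y}{\mathcal P(y)}. \tag{A.14}
$$

*The masses.* By (A.14), the positive atoms of $\mu$ have total mass

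$$
\kappa+\gamma(J+\kappa\omega)/\mathcal P(0)>\kappa .
$$

This is at most one exactly when $\gamma\omega\le J(u_0-1)$, that is, when

$$
\tau\Delta\le4(1-\kappa)(u_0-1)=2\tau(1-\kappa+\Delta).
$$

The inequality holds, so $\mu$ is a probability law.

*The moments.* Define $\chi=u/(\gamma+\kappa u)$ using the $\gamma$ of Algorithm 2. By construction $\chi\,d\mu=d\nu$. Hence $E\chi=1$, which agrees with (3), and $\chi_1=u_0$. Also

$$
Eu=E_\nu(\gamma+\kappa u)=1,\qquad Eu^2=\gamma u_0+\kappa(u_0^2+\omega)=m .
$$

Next, $\kappa^2\mathcal P(-\gamma/\kappa)=\gamma+\kappa J=\gamma(1+\tau\kappa)/\Delta$. So (A.14) gives

$$
1-\kappa\chi_2=E_\nu\frac\gamma{\gamma+\kappa u}=\gamma+\frac{\kappa^2\omega\Delta}{1+\tau\kappa}.
$$

Since $1+\tau\kappa+\Delta=2(1-\kappa)$,

$$
\chi_2=m-\kappa\omega\,\frac{1+\tau\kappa+\Delta}{1+\tau\kappa}=\frac m{1+\tau\kappa}.
$$

This proves (A.13).

On compact subsets of $[0,1/(2+\tau))$, the atoms $u_\pm$ and the excess mass $\mu(0,\infty)-\kappa$ are positive continuous functions of $\kappa$. So A3 holds, after decreasing $\epsilon$ if necessary. We have $\xi^*=\xi$ and $V^*=V$ for every coefficient and design, and Theorem 3.1(a) applies.

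**The lower bound.** Fix $\kappa\in(0,1)$ and a law with variance $\tau$. Suppose that $H_2\ge0$, or equivalently $\chi_2\ge m/(1+\tau\kappa)$. By Lemma A.2 and monotonicity in $\chi_2$,

$$
H_1\ \ge\ 2(\chi_2-m)+\frac m{1-\kappa\chi_2}-\frac m{1-\kappa}\ \ge\ \frac{m\tau\kappa\{(2+\tau)\kappa-1\}}{(1-\kappa)(1+\tau\kappa)}. \tag{A.15}
$$

Equality in the first step forces $\chi_2=m$. Equality in the second forces $\chi_2=m/(1+\tau\kappa)<m$. At least one inequality is therefore strict. In particular, $H_1=H_2=0$ is impossible when $\kappa\ge1/(2+\tau)$.

**Part (b).** From any subsequence, extract a further one along which $\kappa$, $\gamma$ and $\mu$ converge. By A3, the moments converge, and the limit law satisfies $\mu[\epsilon,\infty)\ge\kappa+\epsilon$. Since $c\asymp\lambda$, the limit of $\gamma=\kappa/c$ is positive and finite. Thus the quantities in (A.8) converge to their values at the limit law.

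Suppose that all four ratios $\sigma_*^2/\sigma_0^2$ tend to one. As in A.6, the limit law then has variance $\tau$, and $V_g^*=V_g$ for both groups. By (4) and (A.11),

$$
H_1+\frac{1-\pi_g}{\pi_g}H_2=0,\qquad g=0,1 .
$$

Since $\pi_0\ne\pi_1$, this forces $H_1=H_2=0$, which we have excluded.

Some ratio therefore has a limit different from one. By Theorem 3.1(b), the corresponding coverage tends to zero or one. The initial subsequence was arbitrary, so (b) follows.

**Part (c).** Below the threshold, the infimum is zero by the construction in (a). Suppose now that $\kappa\ge1/(2+\tau)$.

For a constant observation probability $\pi$, the ratio $D_2/D_1=(1-\pi)/\pi$ is unbounded as $\pi\to0$. A law with $V^*\ge V$ in every design must therefore have $H_2\ge0$. Now (4) and (A.15) give the lower bound in (5).

For sharpness, put $q_0=(1+\tau\kappa)/m$ and fix $q$ with $\max(\kappa,1/m)<q<q_0$. For large $M$, consider the law on $\{0,1/q,M\}$ with

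$$
\mu\{M\}=\frac{m-1/q}{M(M-1/q)},\qquad \mu\{1/q\}=q\,(1-M\mu\{M\}).
$$

It has mean one and second moment $m$. As $M\to\infty$, it converges weakly to the law with mass $q$ at $1/q$ and the rest at zero. For that law, $\chi=u$.

The numbers $\gamma$, $\chi_2$ and $\chi_1=(1-\gamma)/\kappa$ are determined by integrals of bounded continuous functions. Hence $\chi_1,\chi_2\to1/q$. Since $1/q>m/(1+\tau\kappa)$, we have $H_2>0$ for large $M$, and then $H_1\ge0$ by (A.15). These laws thus belong to the class in (c).

Let $M\to\infty$ and then $q\uparrow q_0$. Then $H_2\to0$, and $H_1$ tends to the right side of (A.15). This proves (5). ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* 86, 1095–1122.

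Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F. and Zdeborová, L. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622.

Cochran, W. G. (1977). *Sampling Techniques*, 3rd ed. Wiley.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366. Elsevier.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87, 376–382.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 793–815.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110, 14557–14562.

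El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19(5), 1–66. arXiv:1608.00696.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14, 1837–1926.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5, 204–208.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Liang, C. and Ma, W. (2026). Diffusion bootstrap for high-dimensional linear models. arXiv:2607.24324.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* 21, 255–285.

McCaw, Z. R., Gao, J., Lin, X. and Gronsbell, J. (2024). Synthetic surrogates improve power for genome-wide association studies of partially missing phenotypes in population biobanks. *Nat. Genet.* 56, 1527–1536.

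Præstgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* 21, 2053–2086.

Wang, G., Long, Y., Yu, S., Gu, Z. and Wang, L. (2026). Synthetic surrogate functional regression (SSFR): A robust framework for estimating spatially varying covariate effects in surrogate-augmented neuroimaging. arXiv:2611.27791.
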